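# Hit–and–Run Algorithms with Momentum for Generating Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Hit–and–Run algorithm samples a distribution $\pi$ on $\mathbf R^d$ by moving along lines whose directions are drawn from a distribution $\nu$. We ask how few moves along such lines can suffice when $\pi$ is log-concave. The pair $(\nu,\pi)$ has $d$ linear relaxation times $\tau_1\ge\dots\ge\tau_d$, and Hit–and–Run needs at least $\tau_1/2$ steps to decorrelate. We introduce a version that uses the same directions, carries a momentum, and consults a boundary normal or a gradient when it turns.

Our first theorem on complexity holds for every full dimensional $\nu$ and every log-concave $\pi$, smooth or not. From an $O(1)$-warm start, the algorithm comes within $\varepsilon$ of $\pi$ in $O(K\sqrt{\tau_1+\dots+\tau_d}\,\log(2/\varepsilon))$ expected steps. Here $K$ is the Kannan–Lovász–Simonovits constant, which is $O(\log d)$, and $O(1)$ by recent preprints. The tuning uses the covariance and the mean conditional variances of $\pi$, up to constant factors. Our second theorem shows that for every finite spanning set of directions, the best $\nu$ makes this bound optimal up to logarithmic factors. The comparison is with all samplers that use those directions, preserve $\pi$ and, if they run in continuous time, have polynomially bounded mean square speed.

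On an isotropic convex body with coordinate directions, the warm-start bound is $O(Kd^{3/2}\log(2/\varepsilon))$, whereas ordinary Hit–and–Run can require order $d^2$ steps. On a polytope the two algorithms have the same order of cost per step.

*Key words and phrases.* Hit–and–Run algorithms, Gibbs sampler, log-concave distributions, nonreversible Markov processes, hypocoercivity.

## 1. Introduction

Let $\pi$ be a probability distribution on $\mathbf R^d$ with log-concave density $f=e^{-V}$ and covariance matrix $\Sigma$, and let $S$ be the interior of its support. Let $\nu$ be a distribution on the unit sphere that is *full dimensional*, meaning that its support spans $\mathbf R^d$. A step of the $(\nu,\pi)$–Hit–and–Run algorithm draws $\theta$ from $\nu$ and resamples the current point from $\pi$ conditioned on the line with direction $\theta$. Bélisle, Romeijn and Smith [1990] showed that on a bounded connected region every full dimensional $\nu$ gives convergence. One is therefore free to use directions that are cheap to compute with. This paper determines how fast a sampler confined to those directions can be.

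Write $\sigma(\theta)^2$ for the variance of $\pi$ along a line with direction $\theta$, averaged over such lines under $\pi$. Put

$$D=\int\sigma(\theta)^2\,\theta\theta^T\,\nu(d\theta).$$

The *linear relaxation times* $\tau_1\ge\dots\ge\tau_d$ are the eigenvalues of $D^{-1}\Sigma$. We set

$$\kappa=\kappa(\nu,\pi)=\sqrt{\tau_1+\dots+\tau_d}.$$

We shall see that $d\le\kappa\le\sqrt{d\tau_1}\le\tau_1$, and that Hit–and–Run needs at least $\tau_1/2$ steps. Our algorithm replaces $\tau_1$ by $\kappa$.

Its parameters are a distribution $\mu$ on directions, a vector $\xi(\theta)$ for each direction, a positive definite matrix $\Gamma$ and a rate $r$. Its state consists of a direction $\theta$, a momentum $P=(p,q)\in\mathbf R^d\times\mathbf R$, and a point of the convex set

$$\Omega=\{(x,y):x\in S,\ y>V(x)\}.$$

Let $\hat\Gamma=\mathrm{diag}(\Gamma,d+1)$ and $w(\theta,P)=(\langle\xi(\theta),p\rangle\,\theta,\ q)$. Subscripts $+$ and $-$ denote positive and negative parts. The *Momentum Hit–and–Run algorithm* runs as follows.

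**Step 0.** Given $x\in S$, let $y-V(x)$ be standard exponential. Draw $\theta$ from $\mu$ and $P$ from $N(0,\hat\Gamma)$.

**Step 1.** Move $(x,y)$ with velocity $w(\theta,P)$, keeping $p$ fixed and decreasing $q$ at rate $d+1$. Stop when an exponential clock of rate $r+1$ rings or $\partial\Omega$ is reached.

**Step 2.** If the clock rang, redraw $\theta$ from $\mu$. With probability $1/(r+1)$, also redraw $P$. Go to 1.

**Step 3.** Otherwise let $n$ be the outer normal to $\Omega$. With probability

$$\langle n,P\rangle_+\Big/\int\langle n,w(\theta',P)\rangle_+\,\mu(d\theta'),$$

replace $P$ by its reflection $P-2\langle n,P\rangle\hat\Gamma n/\langle n,\hat\Gamma n\rangle$. In either case, then draw a new direction from the distribution proportional to $\langle n,w(\theta',P)\rangle_-\,\mu(d\theta')$. Go to 1.

The output is the value $X_t$ of $x$ at a preassigned time $t$. One execution of Step 1 counts as one *step*. During a step, $x$ stays on one line with direction $\theta$.

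For the uniform distribution on a polytope and coordinate directions, the rule is simple. The active coordinate $i$ moves according to the sign of $p_i$. At a facet with normal $n$, the momentum is reflected with probability $(\sum_jn_jp_j)_+/\sum_j(n_jp_j)_+$. Then coordinate $j$ takes over with probability proportional to $(n_jp_j)_-$. With $m$ inequalities and $\Gamma$ a multiple of the identity, a step takes $O(m)$ operations, as in the Coordinate Directions algorithm of Berbee et al. [1987].

Polynomial rates for uniform directions go back to Lovász [1999] and Lovász and Vempala [2006]. On isotropic convex bodies, Chen and Eldan [2026] and Zhang [2026] brought the warm-start bound to nearly $d^2$. Coordinate directions were analyzed by Narayanan and Srivastava [2022] and Laddha and Vempala [2023]. For a body that contains a unit ball and has Poincaré constant $C_P$, Kook and Vempala [2026] bound the relaxation time by $O(d^2C_P)$ for uniform directions and by $O(d^3C_P)$ for coordinate directions. All these chains move diffusively. Adler [1981] and Neal [1995] proposed overrelaxation to suppress this behavior in coordinate samplers.

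The ingredients of our algorithm have several sources.

- Drawing a direction in proportion to its flux through the boundary is the rule of Shake–and–Bake (Boender et al. [1991]).
- Passing the motion from one coordinate to another is the idea of event-chain Monte Carlo (Bernard, Krauth and Wilson [2009]) and of the Coordinate Sampler (Wu and Robert [2020]). Klement and Engel [2019] attached velocities to event chains for hard spheres.
- The variable $y$ comes from slice sampling (Neal [2003]).

When the directions are unrestricted, square-root acceleration was proved for Langevin dynamics by Cao, Lu and Wang [2023], and for billiards in convex domains by Eberle and Lörler [2024]. The latter is the closest earlier theorem. The point of Step 3 is that most collisions need not disturb the momentum. It is reflected only as often as in a billiard, although the path is confined to the prescribed lines.

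Section 2 treats the linear relaxation times. Section 3 shows that $\pi$ is stationary and counts the steps taken per unit time. Section 4 proves exponential convergence. It deduces a warm-start bound of order $K\kappa$ (Theorem 3), and bounds for convex bodies with and without a warm start (Theorem 4). Section 5 proves the lower bound for finite sets of directions (Theorem 5). Section 6 discusses the scope of the results.

Throughout, $C$ and $c$ are positive absolute constants, $0<\varepsilon<1$, and $\preceq$ is the order on symmetric matrices. A distribution is *$M$-warm* if it is at most $M\pi$.

## 2. Linear relaxation times

For a unit vector $\theta$, let

$$A(\theta)=\int_{\theta^\perp}\sup_\lambda f(x+\lambda\theta)\,dx.$$

On a line that meets $S$, the closures of the nonempty superlevel sets of $f$, at positive levels, are nested compact intervals. We call the midpoint of their intersection the *mode* of the line.

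**PROPOSITION 1.** *We have $12^{-1/2}\le A(\theta)\sigma(\theta)\le2$. If $X$ has distribution $\pi$, its distance to the mode of the line $X+\mathbf R\theta$ exceeds $s$ with probability at most $2e^{-sA(\theta)}$.*

PROOF: Let $(X,Y)$ have density $e^{-y}$ on $\Omega$. Let $T_+$ and $T_-$ be the distances from this point to the ends of its chord in the direction $(\theta,0)$. The function

$$s\mapsto\mathbf P[T_+>s]=\int\min\{f(x),f(x+s\theta)\}\,dx$$

is log-concave by Prékopa's theorem. A chord of length $l$ contributes $(l-s)_+$ to it, and the chords, weighted by $e^{-y}$, have total mass $A(\theta)$. Its derivative at $0$ is thus $-A(\theta)$, so $\mathbf P[T_+>s]\le e^{-sA(\theta)}$. The same holds for $T_-$. The distance to the mode is at most $\max(T_+,T_-)$. This gives the tail bound and $\sigma^2\le4/A^2$.

Now let $\ell$ be the integral of $f$ over the line through $X$, divided by the supremum of $f$ there. Then $\mathbf E\ell^{-1}=A$. A density bounded by $1/\ell$ has variance at least $\ell^2/12$, so Jensen's inequality gives $\sigma^2\ge1/(12A^2)$. ∎

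**DEFINITION 1.** *A sampler that carries $X_0\sim\pi$ to $X'\sim\pi$* decorrelates *if $U(X_0)$ and $U(X')$ have correlation at most $1/2$ for every nonconstant linear function $U$.*

This is a weak requirement. A standardized linear function satisfies

$$\mathbf P[|U|>s]\le e^{1-s}\tag{1}$$

(Lovász and Vempala [2007], Lemma 5.7). Truncating $U$ therefore shows that a sampler decorrelates if it brings every 2-warm start within a small enough absolute constant of $\pi$ in total variation.

**PROPOSITION 2.** *We have $d\le\kappa\le\sqrt{d\tau_1}\le\tau_1$. The $(\nu,\pi)$–Hit–and–Run algorithm needs at least $\tau_1/2$ steps to decorrelate.*

PROOF: The law of total variance gives $\sigma(\theta)^2\theta\theta^T\preceq\Sigma$, that is, $\sigma(\theta)^2\langle\theta,\Sigma^{-1}\theta\rangle\le1$. Hence $\sum1/\tau_i=\mathrm{tr}(\Sigma^{-1}D)\le1$. By the Cauchy–Schwarz inequality, $d^2\le\kappa^2\le d\tau_1$, which proves the first claim.

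The Hit–and–Run operator $T$ is an average of orthogonal projections in $L^2(\pi)$, so it is positive semidefinite. By the definition of $\tau_1$, some standardized linear $U$ has $\langle U,TU\rangle=1-1/\tau_1$. Jensen's inequality for its spectral measure gives $\langle U,T^NU\rangle\ge1-N/\tau_1$. ∎

## 3. Flux balance and stationary distributions

**DEFINITION 2.** *The parameters $(\mu,\xi,\Gamma,r)$ form a* tuning *if $r\ge1$ and*

$$\int\theta\,\xi(\theta)^T\mu(d\theta)=I,\qquad\int\langle\xi,\Gamma\xi\rangle\,\theta\theta^T\mu(d\theta)\preceq r\Gamma.$$

The first condition says that the velocity $w(\theta,P)$ has $\mu$-average $P$. The second limits its fluctuations. Neither involves $\pi$.

For the analysis we apply $\hat\Gamma^{-1/2}$ to both position and momentum. We call the new position $z$ and keep the names $\Omega$ and $P$. Fresh momenta now have the standard Gaussian distribution $\gamma$, and the reflection in Step 3 is orthogonal. The density $e^{-y}$ becomes a probability density $\rho(z)\propto e^{-\langle g,z\rangle}$ on $\Omega$, where $g=\sqrt{d+1}\,e_{d+1}$. Step 1 follows the equations

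$$\dot z=B_\theta P,\qquad\dot P=-g,\qquad B_\theta=\mathrm{diag}\big(\Gamma^{-1/2}\theta\,\xi(\theta)^T\Gamma^{1/2},\,1\big).\tag{2}$$

The matrices $B_\theta$ satisfy

$$\int B_\theta\,d\mu=I,\qquad\int B_\theta B_\theta^T\,d\mu\preceq rI,\qquad B_\theta^Tg=g,\qquad\mathrm{rank}\,B_\theta\le2.\tag{3}$$

Let $\hat\pi=\rho\otimes\mu\otimes\gamma$. This is the law produced by Step 0 when $x$ has distribution $\pi$.

Since $\Omega$ is convex, it has a unit outer normal $n$ almost everywhere for surface measure $dS$. Put $a=\langle n,B_\theta P\rangle$. The arriving and departing *flux measures* on boundary states are

$$\omega_+=a_+\,\rho\,dS\,d\mu\,d\gamma,\qquad\omega_-=a_-\,\rho\,dS\,d\mu\,d\gamma.$$

**PROPOSITION 3.** *Step 3 carries $\omega_+$ to $\omega_-$.*

PROOF: Fix a boundary point and set $F_\pm(P)=\int a_\pm\,d\mu$. By (3), $F_+-F_-=\langle n,P\rangle$.

The arriving momenta have density $F_+$ with respect to $\gamma$. The part that is reflected has density $\langle n,P\rangle_+$ before reflection. Reflection preserves $\gamma$, so this part has density $\langle n,P\rangle_-$ afterwards. The departing momenta therefore have density

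$$F_+-\langle n,P\rangle_++\langle n,P\rangle_-=F_-.$$

In particular $F_->0$ almost surely when the new direction is drawn. That direction has conditional density $a_-/F_-$, so the joint density is $a_-$. ∎

**THEOREM 1.** *For every tuning, the algorithm started from $\pi$ is almost surely defined for all time, and its state has law $\hat\pi$ at every time. The expected number of steps completed per unit time is at most*

$$r+1+\sqrt d+\int A(\theta)\,\langle\xi,\Gamma\xi\rangle^{1/2}\,\mu(d\theta).\tag{4}$$

*From an $M$-warm start it is at most $M$ times this number.*

PROOF: We first bound the total flux, working in the original coordinates. A horizontal line that meets $\Omega$ crosses its boundary twice, and a vertical one crosses it once. Hence

$$\int_{\partial\Omega}|\langle n,(\theta,0)\rangle|\,e^{-y}dS=2A(\theta),\qquad\int_{\partial\Omega}|n_{d+1}|\,e^{-y}dS=1.$$

By the symmetry $P\mapsto-P$, each of $\omega_\pm$ has mass at most $\int A\,\mathbf E|\langle\xi,p\rangle|\,d\mu+\frac12\mathbf E|q|$. This is finite, and is at most the sum of the last two terms of (4).

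Suppose next that the clock is switched off. For each $\theta$, the flow (2) preserves Lebesgue measure. It also preserves $\langle g,z\rangle+|P|^2/2$, because $B_\theta^Tg=g$. Call a maximal piece of trajectory inside $\Omega$ a *flight*. Every flight has a beginning and an end, since $y$ follows a concave parabola and $V$ is bounded below.

The map from a boundary state and an elapsed time to the resulting state is locally Lipschitz, with Jacobian $|a|$. By the area formula, trajectories that touch $\partial\Omega$ tangentially, or at a point without a normal, fill a null set. The same formula represents $\hat\pi$ as $\omega_-\otimes dt$ when flights are labeled by their beginnings, and as $\omega_+\otimes dt$ when they are labeled by their ends. Compare the two representations and divide by the duration of the flight. This shows that the map from beginning to end carries $\omega_-$ to $\omega_+$.

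By Proposition 3, successive flights thus form a Markov chain that preserves the finite measure $\omega_-$. Their durations are positive, so by Poincaré recurrence the durations have infinite sum. The process is the special flow over this stationary chain. It therefore preserves $\omega_-\otimes dt=\hat\pi$, and it leaves the boundary with intensity $\omega_-$ (Cornfeld, Fomin and Sinai [1982], chapter 11).

Now restore the clock. Its rings form an independent Poisson process, and both redrawing operations preserve $\hat\pi$. Conditioning on the ring times proves stationarity and (4). From an $M$-warm start, the law of the whole path is at most $M$ times its stationary law. ∎

The proof also shows that the process almost surely avoids any given subset of $\partial\Omega$ of surface measure zero.

## 4. The main limit theorem

Let $K\ge1$ be the least number such that

$$\mathrm{Var}\,\varphi\le K\,\mathbf E|\nabla\varphi|^2$$

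for all smooth $\varphi$ and all log-concave distributions on $\mathbf R^{d+1}$ with covariance $\preceq I$. Klartag [2023] proved that $K\le C\log(d+1)$. Kannan, Lovász and Simonovits [1995] conjectured that $K\le C$, and proofs appear in the preprints of Bizeul, Klartag and Lehec [2026] and of Balasubramanian and Kasiviswanathan [2026]. We keep $K$ in our statements, so they do not depend on these preprints.

Let $\mathcal L$ be the nonpositive self-adjoint operator on $L^2(\rho)$ associated with the form $\int|\nabla\varphi|^2\rho$ on $H^1(\rho)$. Norms $\|\cdot\|$ are $L^2$ norms, and matrices carry the Hilbert–Schmidt norm. The next estimate is classical for bounded convex domains. We include a proof because $\Omega$ is unbounded.

**PROPOSITION 4.** *Every $\varphi$ in the domain of $\mathcal L$ belongs to $H^2(\rho)$ and satisfies*

$$\mathcal L\varphi=\Delta\varphi-\langle g,\nabla\varphi\rangle,\qquad\|\nabla^2\varphi\|\le\|\mathcal L\varphi\|,\qquad\langle n,\nabla\varphi\rangle=0\ \text{ a.e. on }\partial\Omega.$$

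PROOF: Choose a smooth convex $\Phi\ge0$ that vanishes exactly on $\overline\Omega$, for example a convergent sum of smooth penalties for countably many half-spaces. Extend the exponential $\rho$ to the whole space and put $\rho_k=\rho e^{-k\Phi}$.

Fix $z_0\in\Omega$. The sublevel sets of $\langle g,z\rangle$ in $\overline\Omega$ are bounded. So by compactness, for large $k$ we have $\rho_k\le\rho_k(z_0)/2$ on a fixed large sphere about $z_0$. Log-concavity then makes $\rho_k$ integrable, and its mass outside $\Omega$ tends to zero.

Let $\mathcal L_k$ and $\|\cdot\|_k$ be the operator and the norm for $\rho_k$. Given $u\in C_c^\infty(\mathbf R^{d+1})$, solve $\varphi_k-\mathcal L_k\varphi_k=u$. Then

$$\|\varphi_k\|_k^2+\|\nabla\varphi_k\|_k^2=\langle u,\varphi_k\rangle_k,\qquad\|\nabla^2\varphi_k\|_k\le\|\varphi_k-u\|_k.$$

The second relation is the integrated Bochner inequality for a smooth log-concave weight (Bakry, Gentil and Ledoux [2014], chapter 3).

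A subsequence of $\varphi_k$ converges weakly in $H^2(\rho)$ to some $\varphi$. In the weak form of the equation, the integrals outside $\Omega$ tend to zero by the Cauchy–Schwarz inequality. Since $C_c^\infty(\mathbf R^{d+1})$ is dense in $H^1(\rho)$, we obtain $\varphi-\mathcal L\varphi=u$. The right side of the first relation then tends to $\|\varphi\|^2+\|\nabla\varphi\|^2$, and lower semicontinuity forces $\|\varphi_k\|_k\to\|\varphi\|$. Hence $\|\varphi_k-u\|_k\to\|\mathcal L\varphi\|$, which gives the Hessian bound.

The bound extends to the whole domain by approximating $u$ in $L^2(\rho)$. The other two assertions follow from the Gauss–Green formula. ∎

Suppose that the initial state has a bounded density with respect to $\hat\pi$, and write $1+h_t$ for the density at time $t$. Let $\Pi'$ denote integration over $\theta$, and $\Pi$ integration over both $\theta$ and $P$. These are nested orthogonal projections in $L^2(\hat\pi)$. Set

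$$b_0=\|\Pi h_t\|,\qquad b_1=\|h_t-\Pi h_t\|,\qquad b_2=\sqrt r\,\|h_t-\Pi'h_t\|.$$

**PROPOSITION 5.** *(a) The map $t\mapsto h_t$ is continuous in $L^2(\hat\pi)$, and for $s<t$,*

$$\|h_t\|^2\le\|h_s\|^2-2\int_s^t(b_1^2+b_2^2).$$

*(b) For every $\varphi$ in the domain of $\mathcal L$,*

$$\frac d{dt}\langle h_t,\varphi\rangle=\big\langle h_t,\ \nabla\varphi\cdot B_\theta P\big\rangle,\tag{5}$$

$$\frac d{dt}\langle h_t,P\cdot\nabla\varphi\rangle=\big\langle h_t,\ P^T\nabla^2\varphi\,B_\theta P-g\cdot\nabla\varphi-P\cdot\nabla\varphi\big\rangle.\tag{6}$$

PROOF: Without the clock, densities evolve by a contraction semigroup on $L^2(\hat\pi)$. It is weakly continuous at $0$ because paths are initially continuous, and so it is strongly continuous. Expanding in the number of rings shows that the clock adds the bounded operator $r(\Pi'-I)+(\Pi-I)$ to its generator. Part (a) follows by differentiating $\|h_t\|^2$ for initial data in the domain of the generator, and then using density.

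For (b), choose $\varphi_j\in C_c^\infty(\mathbf R^{d+1})$ whose distances from $\varphi$ in $H^2(\rho)$ are summable. Along a path, write the increments of $\varphi_j(z)$ and $P\cdot\nabla\varphi_j(z)$ as time integrals, computed from (2), plus jumps. The first function has no jumps. The second jumps when $P$ is redrawn, and it jumps by $-2\langle n,P\rangle\langle n,\nabla\varphi_j\rangle$ at a reflection.

Let $j\to\infty$. By stationarity and Fubini's theorem, the time integrals converge almost surely, as do the values at fixed times and at ring times. By the local trace theorem and Proposition 4, $\langle n,\nabla\varphi_j\rangle\to0$ almost everywhere on $\partial\Omega$. The finitely many reflection jumps thus vanish in the limit.

Now take expectations. The momentum is redrawn at rate 1 and its new value has mean zero, which produces the last term of (6). All integrands are in $L^2(\hat\pi)$ by (3); the Hessian term is estimated in (8) below. We obtain (5) and (6) with $1+h_t$ in place of $h_t$. Subtracting the stationary case completes the proof. ∎

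The next proof uses a modified norm, in the manner of Dolbeault, Mouhot and Schmeiser [2015]. Fan, Li and Lu [2026] showed for Langevin dynamics that this method can give square-root rates. Here it must also absorb the fluctuations of $B_\theta$.

**THEOREM 2.** *For every tuning with $\Sigma\preceq\Gamma$,*

$$\chi^2(X_t\,\|\,\pi)\le2e^{-t/(16K)}\,\chi^2(X_0\,\|\,\pi),$$

*whenever the right side is finite. Here $\chi^2$ is the chi-square divergence of the law of its first argument.*

PROOF: Under $\hat\pi$, the variable $y$ is $V(x)$ plus an independent standard exponential. Every log-concave density satisfies $\mathrm{Var}\,V(X)\le d$ (see Fradelizi, Madiman and Wang [2016]). The covariance of $(x,y)$ is therefore $\preceq2\hat\Gamma$, and $\rho$ has Poincaré constant at most $2K$.

We may assume that $h_0$ is bounded. Let $\varphi_t$ be the mean zero solution of $-\mathcal L\varphi_t=\Pi h_t$. The Poincaré inequality and Proposition 4 give

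$$\|\nabla\varphi_t\|\le\sqrt{2K}\,b_0,\qquad\|\nabla^2\varphi_t\|\le b_0.$$

Define vector fields on $\Omega$ by $j_t=\Pi(h_tP)$ and $j_t'=\Pi(h_tB_\theta P)$. Then $\|j_t\|\le b_1$. The vector $(B_\theta-I)P$ has $\Pi'$-average zero and covariance $\preceq rI$, so $\|j_t'-j_t\|\le b_2$. Put

$$G(t)=\langle j_t,\nabla\varphi_t\rangle=\langle h_t,P\cdot\nabla\varphi_t\rangle.$$

For $\varphi$ in the domain of $\mathcal L$ we have $\langle\nabla\varphi_t,\nabla\varphi\rangle=\langle h_t,\varphi\rangle$. By (5), $\nabla\varphi_t$ is therefore continuously differentiable in $L^2(\rho)$. Its derivative is the projection of $j_t'$ onto the closed span of these gradients. Write

$$G(s)-G(t)=\langle j_s-j_t,\nabla\varphi_t\rangle+\langle j_s,\nabla\varphi_s-\nabla\varphi_t\rangle,$$

and apply (6) to the first term. With $H=\nabla^2\varphi_t$, this shows that $G$ is continuously differentiable and

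$$G'\le\big\langle h_t,\ P^THB_\theta P-g\cdot\nabla\varphi_t-P\cdot\nabla\varphi_t\big\rangle+b_1(b_1+b_2).\tag{7}$$

Split the function paired with $h_t$ into three parts:

$$\mathcal L\varphi_t,\qquad P^THP-\mathrm{tr}\,H-P\cdot\nabla\varphi_t,\qquad P^TH(B_\theta-I)P.$$

The first contributes $-b_0^2$. The second has $\Pi$-average zero and squared norm $2\|H\|^2+\|\nabla\varphi_t\|^2$, so it contributes at most $\sqrt{2+2K}\,b_0b_1$.

The third is $(I-\Pi')(P^THB_\theta P)$. A matrix $E$ of rank at most two satisfies

$$\int(P^TEP)^2d\gamma=(\mathrm{tr}\,E)^2+\mathrm{tr}(E^2)+\mathrm{tr}(EE^T)\le4\,\mathrm{tr}(EE^T).$$

Taking $E=HB_\theta$ and using (3), we find

$$\|P^THB_\theta P\|^2\le4r\|H\|^2.\tag{8}$$

The third part thus contributes at most $2b_0b_2$. Substitution in (7) gives

$$G'\le-\tfrac12b_0^2+(2K+5)(b_1^2+b_2^2).$$

Let $W=\|h_t\|^2+G/(2K+5)$. Since $|G|\le\sqrt{2K}\,b_0b_1$ and $\|h_t\|^2=b_0^2+b_1^2$, the quantity $W$ lies between $\frac78\|h_t\|^2$ and $\frac98\|h_t\|^2$. By Proposition 5(a), it decreases at a rate of at least

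$$\frac{b_0^2}{4K+10}+b_1^2\ \ge\ \frac{\|h_t\|^2}{14K}\ \ge\ \frac W{16K}.$$

Hence $\|h_t\|^2\le2e^{-t/(16K)}\|h_0\|^2$. Finally, $\|h_0\|^2=\chi^2(X_0\|\pi)$ by Step 0, and passing to a marginal cannot increase $\chi^2$. ∎

It remains to find a tuning that makes (4) small. The natural choice $\Gamma=\Sigma$ can require a very large $r$, because the path zigzags across directions in which $\pi$ is thin. Adding a multiple of $D$ removes this difficulty.

**THEOREM 3.** *Let $\pi$ have a log-concave density and let $\nu$ be full dimensional. Put*

$$\Gamma=\Sigma+\kappa D,\qquad r=\kappa+d,\qquad\beta(\theta)=\frac{\sigma(\theta)^2}{\kappa r}\,\langle\theta,D^{-1}\Gamma D^{-1}\theta\rangle,$$

$$\mu(d\theta)=\beta(\theta)\,\nu(d\theta),\qquad\xi(\theta)=\frac{\sigma(\theta)^2}{\beta(\theta)}\,D^{-1}\theta.$$

*With these parameters, the Momentum Hit–and–Run algorithm uses only directions in the support of $\nu$. From an $M$-warm start, its output at time $t=16K\log(M/\varepsilon^2)$ is within $\varepsilon$ of $\pi$ in total variation. The expected number of steps is at most*

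$$1+112\,KM\kappa\log(M/\varepsilon^2).$$

PROOF: Since $\mathrm{tr}(D^{-1}\Gamma)=\kappa^2+\kappa d=\kappa r$, the measure $\mu$ is a probability measure. Also $\int\theta\xi^Td\mu=DD^{-1}=I$ and $\langle\xi,\Gamma\xi\rangle=\kappa r\sigma^2/\beta$. It follows that

$$\int\langle\xi,\Gamma\xi\rangle\,\theta\theta^Td\mu=\kappa rD\preceq r\Gamma,\qquad\int\frac{\langle\xi,\Gamma\xi\rangle}{\sigma^2}\,d\mu=\kappa r\le2\kappa^2.\tag{9}$$

So we have a tuning with $\Sigma\preceq\Gamma$. By Proposition 1 and (9), the integral in (4) is at most $2\sqrt2\,\kappa$. As $\kappa\ge d$, the whole of (4) is at most $7\kappa$. Theorem 1 now bounds the number of steps. Theorem 2 gives $\chi^2(X_t\|\pi)\le2\varepsilon^2$, and the total variation distance is at most $\frac12\sqrt{\chi^2}$. ∎

REMARK. Suppose that $\sigma$ and $\Sigma$ are known only within constant factors, with $\Sigma$ overestimated. The same formulas, applied to the estimates, still give a tuning. Only the constant 112 changes.

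For a well-rounded convex body, the conditional variances are not needed, and the warm start can be dispensed with. Part (b) below uses the Gaussian cooling idea of Cousins and Vempala [2018].

**THEOREM 4.** *Let $\pi$ be uniform on a convex body $S$ that contains the unit ball centered at the origin. Assume that $\int\theta\theta^Td\nu=I/d$, as holds for equally weighted coordinate directions.*

*(a) If $\Sigma\preceq R^2I$, take $\mu=\nu$, $\xi(\theta)=d\,\theta$, $\Gamma=R^2I$ and $r=d$. From an $M$-warm start, the algorithm comes within $\varepsilon$ of $\pi$ in total variation after at most*

$$CKM\,(d+Rd^{3/2})\log(2M/\varepsilon)$$

*expected steps.*

*(b) If $R\ge1$ and $\int|x|^2d\pi\le R^2$, then a sequence of runs with directions from $\nu$, started from a Gaussian conditioned on $S$, produces a point within $\varepsilon$ of $\pi$ in total variation. Outside an event of probability at most $\varepsilon$, the expected total number of steps is at most*

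$$CKRd^{3/2}\log^{5/2}(2dR/\varepsilon).$$

PROOF: For $\lambda\ge0$, let $\pi_\lambda$ have density $f_\lambda=e^{-\lambda|x|^2/2-\Psi(\lambda)}$ on $S$. The divergence theorem gives

$$\lambda\int|x|^2d\pi_\lambda+\int_{\partial S}\langle x,n\rangle f_\lambda=d,$$

and $\langle x,n\rangle\ge1$ on $\partial S$. Thus $\int_S|\nabla f_\lambda|\le\sqrt{d\lambda}$ and $\int_{\partial S}f_\lambda\le d$. For the target $\pi_\lambda$,

$$2A(\theta)=\int_S|\langle\nabla f_\lambda,\theta\rangle|+\int_{\partial S}|\langle n,\theta\rangle|f_\lambda.$$

Since $\int|\langle u,\theta\rangle|\,d\nu\le|u|/\sqrt d$ for every vector $u$, we obtain $\int A\,d\nu\le(\sqrt\lambda+\sqrt d)/2$.

The parameters $(\nu,d\,\theta,s^2I,d)$ form a tuning for every $s>0$. When $\lambda\le Cd$, they make (4) at most $C(d+sd^{3/2})$. The case $\lambda=0$, $s=R$, together with Theorems 1 and 2, proves (a).

For (b), set

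$$L=C\log(2dR/\varepsilon),\qquad\eta=1/(R\sqrt L),\qquad J=\lceil\sqrt{2d}/\eta\rceil,\qquad\lambda_j=(j\eta)^2.$$

Write $\pi_j$ for $\pi_{\lambda_j}$. A draw from $N(0,I/\lambda_J)$ lies in the unit ball with probability at least $1/2$, so $\pi_J$ can be sampled by rejection. We then run the algorithm for time $CKL$ with each of the targets $\pi_{J-1},\dots,\pi_0$ in turn. For the target $\pi_j$ with $j\ge1$ we take $s=1/(j\eta)$, so that the covariance is $\preceq s^2I$ by the Brascamp–Lieb inequality. For $j=0$ we take $s=R$.

The second moment of $\pi_\lambda$ decreases in $\lambda$. The Brascamp–Lieb inequality therefore gives $\Psi''(\lambda)=\mathrm{Var}_{\pi_\lambda}(|x|^2/2)\le R^2/\lambda$. Let $j\ge1$ and $\delta=\lambda_{j+1}-\lambda_j\le3j\eta^2$. By Taylor's formula,

$$\log\int\Big(\frac{d\pi_{j+1}}{d\pi_j}\Big)^Ld\pi_{j+1}=\Psi(\lambda_{j+1}+L\delta)-(L+1)\Psi(\lambda_{j+1})+L\Psi(\lambda_j)\le\frac{L^2\delta^2R^2}{\lambda_j}\le9L.$$

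So $d\pi_{j+1}/d\pi_j\le e^{10}$ except on a set of $\pi_{j+1}$-measure at most $e^{-L}$. For $j=0$, Jensen's inequality bounds this ratio everywhere by $e^{\eta^2R^2/2}\le e$.

Each $\pi_{j+1}$ is thus within $e^{-L}$ of a distribution $\pi_{j+1}'$ that is $2e^{10}$-warm for $\pi_j$. A run started from $\pi_{j+1}'$ ends within $e^{-L}$ of $\pi_j$. We can therefore couple the actual sequence of runs with one in which every run starts exactly from its $\pi_{j+1}'$. The probability that the coupling fails, plus the final error, is at most $2(J+1)e^{-L}\le\varepsilon$. The coupled sequence has expected number of steps at most

$$CKL\,d^{3/2}\Big(R+\sum_{j=1}^J\frac1{j\eta}\Big)\le CKRd^{3/2}L^{5/2}.\qquad∎$$

An isotropic convex body, meaning one with mean zero and $\Sigma=I$, contains the unit ball (Kannan, Lovász and Simonovits [1995]). For such a body, part (a) gives order $d^{3/2}$ coordinate steps from an $O(1)$-warm start. Part (b) gives order $d^2$ with no warm start. Both statements are up to $K$ and logarithms.

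## 5. A lower bound for finite sets of directions

Let $\Xi$ be a set of $k$ directions that spans $\mathbf R^d$. Let $\kappa_*$ be the minimum of $\kappa(\nu,\pi)$ over distributions $\nu$ on $\Xi$. Finding the minimizer is a convex problem, known in the design of experiments as weighted A-optimality. Its optimality condition (Kiefer [1974]) supplies a test function against all competing samplers.

**THEOREM 5.** *Let $\pi$ have a log-concave density. Suppose that a sampler decorrelates in $N$ steps, each along a line with direction in $\Xi$. The steps may be chosen by any rule.*

*(a) If $N$ is not random and the point reached after each step has distribution $\pi$, then*

$$N\ge\frac{c\,\kappa_*}{\log(2k)\log(2k\kappa_*)}.$$

*(b) Suppose instead that the sampler follows a continuous, piecewise smooth path $(X_t;0\le t\le1)$ with $X_t\sim\pi$ for every $t$. Let $s_t$ be its speed divided by $\sigma(\theta)$, where $\theta$ is the current direction. If $\mathbf E\int_0^1s_t^2\,dt\le\Lambda^2$ with $\Lambda\ge1$, then*

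$$\mathbf EN\ge\frac{c\,\kappa_*}{\log(2k)\log(2k\Lambda)}.$$

PROOF: Translate $\pi$ to have mean zero, and let $D$ correspond to a minimizing $\nu$. Put $v_\theta=\sigma(\theta)\theta$. The derivative of $\mathrm{tr}(D^{-1}\Sigma)$, as $\nu$ moves towards the point mass at $\theta$, is nonnegative. This says that

$$\langle v_\theta,D^{-1}\Sigma D^{-1}v_\theta\rangle\le\kappa_*^2\qquad\forall\theta\in\Xi.\tag{10}$$

Let $X'$ be the final point and put $Q=\langle D^{-1}X_0,\ X_0-X'\rangle$. Diagonalizing $D$ and $\Sigma$ simultaneously yields standardized linear functions $U_i$ such that

$$Q=\sum_i\tau_i\,U_i(X_0)\big(U_i(X_0)-U_i(X')\big).$$

Decorrelation gives $\mathbf EQ\ge\kappa_*^2/2$. Minkowski's inequality and (1) give $\mathbf EQ^2\le C\kappa_*^4$. By the Cauchy–Schwarz inequality, $Q\ge\kappa_*^2/4$ with probability at least an absolute constant $c_1>0$.

We now bound how much one step can change $Q$. By (1) and (10), except with probability $c_1/4$,

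$$\max_{\theta\in\Xi}|\langle D^{-1}X_0,v_\theta\rangle|\le C\kappa_*\log(2k).$$

Call $x$ *remote* if, for some $\theta\in\Xi$, it lies farther than $L\sigma(\theta)$ from the mode of the line $x+\mathbf R\theta$. By Proposition 1, the remote points have $\pi$-measure at most $2ke^{-L/4}$. Measure each displacement in units of $\sigma(\theta)$ for its own direction.

In case (a) we may assume that $N\le\kappa_*$, and we take $L=C\log(2k\kappa_*)$. Except with probability $c_1/4$, no iteration point is remote. Each displacement is then at most $2L$.

In case (b) we take $L=C\log(2k\Lambda)$. A displacement is at most $2L$ plus the distance that the step travels through remote points. The sum of these distances has expectation at most $\Lambda(2ke^{-L/4})^{1/2}\le c_1/4$. So it is at most 1, except with probability $c_1/4$.

In both cases, with probability at least $c_1/2$ we have $N\ge1$ and

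$$\kappa_*^2/4\le Q\le C\kappa_*\log(2k)\,(2LN+1).$$

The two bounds follow. ∎

Part (a) covers systematic scans, overrelaxation, position dependent directions and chains with auxiliary variables, provided that they preserve $\pi$. Part (b) covers the Momentum Hit–and–Run algorithm itself. By Theorem 2 and linearity, that algorithm decorrelates by time $34K$. After time is rescaled to $[0,1]$, (9) gives $\Lambda\le CK\kappa$. Theorems 3 and 5 therefore identify $\kappa_*$ as the least number of steps in this class, up to logarithmic factors.

For coordinate directions, $\kappa^2=\sum_i\Sigma_{ii}/(\nu_i\,\sigma(e_i)^2)$. Minimizing over the weights $\nu_i$ gives

$$\kappa_*=\sum_{i=1}^d\sqrt{\frac{\mathrm{Var}\,X_i}{\mathbf E\,\mathrm{Var}(X_i\mid X_j,\ j\ne i)}}.$$

By comparison, $\tau_1\nu_i\ge\Sigma_{ii}/\sigma(e_i)^2$ for each $i$. Whatever its weights, the random scan Gibbs sampler thus needs at least half the sum of these variance ratios, *without* the square roots. Two examples show the size of the difference.

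*A rotated cube.* Let $d$ be a power of two, and rotate the isotropic cube by a normalized Hadamard matrix. Then $A(e_i)=\sqrt{d/12}$, so $\sigma(e_i)$ has order $d^{-1/2}$. Every weighting of the coordinates has $\tau_1\ge cd^2$, while $\kappa_*$ has order $d^{3/2}$. The exponent $3/2$ in Theorem 4(a) therefore cannot be lowered within the class of Theorem 5.

*The ordered simplex.* Let $\pi$ be uniform on $\{0<x_1<\dots<x_d<1\}$. Here

$$\sigma(e_i)^2=\frac1{2(d+1)(d+2)},\qquad\mathrm{Var}\,X_i=\frac{i(d+1-i)}{(d+1)^2(d+2)},\qquad\mathrm{Var}\sum_iX_i=\frac d{12}.$$

Every weighting has $\tau_1\ge d^3/6$, while $\kappa_*$ again has order $d^{3/2}$. The gain is a full square root.

## 6. Conclusion

For a log-concave target and a finite set of permitted directions, the number of steps needed from an $O(1)$-warm start is, up to logarithms, a function of second moments alone. Momentum Hit–and–Run attains it, and ordinary Hit–and–Run can miss it by a power of $d$. For an isotropic polytope with $m$ inequalities, Theorem 4 gives $md^{3/2}$ arithmetic operations per point from such a start, and $md^2$ for the first point. These counts omit $K$ and logarithms, and the second holds outside an event of probability $\varepsilon$.

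The results have limits. A step uses a normal vector or a gradient, which is given for a polytope but may be costly for other targets. We claim no improvement in the number of membership queries. When arbitrary directions are affordable, a billiard may be preferable; in a polytope its segments cost order $md$ each, unless the inner products of all pairs of constraints are stored (Chalkis et al. [2021]). Our bound on the expected number of steps is linear in $M$, whereas the Hit–and–Run bounds of Kook and Vempala are logarithmic in $M$. We do not know whether this dependence can be made logarithmic here, or what should replace $\kappa_*$ for infinite sets of directions.
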